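# CHOOSING THE REGULARIZATION PARAMETER FROM A SINGLE RIGHT HAND SIDE: SHARP BOUNDS FOR THE GCV–GML FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier introduced a family of merit functions, indexed by weights and an exponent $q<1$, that identify the ideal regularization parameter in expectation. We bound the error of their global minimizers for a single realization of the data, with constants independent of the dimension and of the singular values. We assume a linear variance model, a Bernstein inequality for the squared data and, for $q\le0$, bounded densities. The worst-case failure probability is exponentially small for $q\ge0$ and polynomially small for $q<0$. With three or more variance components it ceases to be small exactly when $q\le-1/2$. The polynomial exponents are sharp. In the Gaussian model with known smoothness, generalized maximum likelihood (GML) attains the optimal mean square error of the solution within a factor $1+C/(1+J)$, where $J$ measures the information about the parameter. This holds for every matrix with three singular values on each side of the ideal cutoff. No other member of the $(r,s)$-generalized cross validation (GCV) family has a bounded factor on this class.

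**Key words.** regularization, ill-posed, generalized cross validation, generalized maximum likelihood, variance components, error bounds

**AMS subject classifications.** primary 65F22; secondary 65J20, 62J10

## 1. Introduction.

An ill-conditioned system $Ax\approx y$ with $A\in\mathbb R^{m\times n}$ must be regularized, and the amount of regularization must often be inferred from $y$ itself. A standard model for this task is
$$y=Ax+\epsilon,\qquad x=Sw,\qquad SS^*=(A^*A)^p,\qquad p>0, \tag{1}$$
where the components of $\epsilon$ and $w$ are uncorrelated, with mean zero and unknown variances $\sigma^2,\tau^2>0$. The best linear estimator of $x$ is then a Tikhonov type solution with parameter $t^*=\sigma^2/\tau^2$.

Neumaier [13, Theorem 10.3] constructed merit functions $f_q(t)$ such that $t^*$ minimizes the expectation $\langle\exp f_q(t)\rangle$. They include GCV (Craven & Wahba [2]) and GML (Wahba [19]). A computation, however, sees one realization of $f_q$, whose global minimizer may be far from $t^*$. In [13] the failure rates of the family are compared by simulation, and the effect on the computed solution is raised as a further question. The purpose of the present paper is to give *a single-realization version of this theorem for the whole family and for arbitrary singular values*, and to carry it through to the solution.

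The closest earlier result is due to Dicker & Erdogdu [3, Proposition 1]. They bound the error of the likelihood maximizer ($q=0$, equal weights) for sub-Gaussian inputs, and need no density assumption. Their exponent contains the factor $(1+\lambda_{\max})^{-18}(1+\lambda_{\min}^{-1})^{-8}$, formed from the extreme nonzero eigenvalues, and so degenerates for ill-conditioned problems. Jiang [10] proves consistency of restricted likelihood maximizers for balanced models and over sieves. He also shows that maximization over all parameters can fail in general mixed models.

For splines, Kou & Efron [12] and Kou [11] compare a related family of criteria, and Wahba & Wang [20] bound the probability that GCV has a minimum at zero. Stein [17] and Serra & Krivobokova [16] also estimate the order of smoothness. Bounds in the solution norm with unknown noise level are known for other rules. Bauer & Reiß [1] treat quasi-optimality on average, under geometric growth conditions. Golubev [7] compares a penalized risk criterion with a penalized oracle. Jahn & Kirilin [9] show that GCV with spectral cutoff is order-optimal for polynomial decay. These three papers allow more general solutions than (1). We keep (1), and in return need no decay or gap condition on the spectrum.

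Section 2 states the assumptions. Section 3 proves the main result, Theorem 3.1, for any number of variance components. Section 4 deduces a bound for the relative error of the computed parameter, and treats the choice of $p$ from a finite set. Section 5 shows that the rates, and the thresholds $q=0$ and $q=-1/2$, are sharp. Section 6 bounds the mean square error of the GML solution. Section 7 shows that this bound fails for all other $(r,s)$-merit functions, and for every method if only one singular value is required on each side of the cutoff.

## 2. Merit functions and stochastic assumptions.

Let $c\in\mathbb R^m$ be a random vector with
$$\langle c_k^2\rangle=v_k^*=v_k(\theta^*),\qquad v_k(\theta)=\sum_{\nu=1}^d\theta_\nu\lambda_{k\nu},\qquad\lambda_{k\nu}\ge0,\quad d\ge2 .$$
We call $\theta\in[0,\infty)^d$ *admissible* if all $v_k(\theta)>0$, and assume that $\theta^*$ is admissible. For $q<1$ let $\psi(v)=(v^q-1)/q$, read as $\log v$ if $q=0$. Given weights $\alpha_k>0$, the merit function of [13] is
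$$f(c,\theta)=\sum_k\alpha_k\Big(\psi(v_k(\theta))+\psi'(v_k(\theta))\,(c_k^2-v_k(\theta))\Big).$$

Put $\xi_k=c_k/\sqrt{v_k^*}$ and $X_k=\xi_k^2$. We use two conditions, with a constant $K\ge1$.

**(A)** For all $\beta\in\mathbb R^m\setminus\{0\}$ and $\zeta>0$,
$$\Pr\Big(\Big|\sum\beta_k(X_k-1)\Big|\ge\zeta\Big)\le2\exp\Big(-\frac1K\min\Big(\frac{\zeta^2}{\|\beta\|_2^2},\frac{\zeta}{\|\beta\|_\infty}\Big)\Big).$$

**(B)** For every $j$, any $j$ of the $\xi_k$ have a joint density bounded by $K^j$.

The $c_k$ need not be independent. The letter $C$ denotes positive constants that may change from place to place. Unless stated otherwise, they depend only on $q$, $d$ and $K$.

**The regularization problem.** Let $A=U\Sigma V^*\ne0$ be a singular value decomposition, with $\sigma_k=0$ for $\operatorname{rank}A<k\le m$. Under (1), the vector $c=U^*y$ satisfies
$$v_k^*=\sigma^2\mu_k+\tau^2\lambda_k \tag{2}$$
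with $\mu_k=1$ and $\lambda_k=\sigma_k^{2p+2}$. Here $\xi$ is the image of $(w/\tau,\epsilon/\sigma)$ under a matrix with orthonormal rows.

Suppose that the components of $(w/\tau,\epsilon/\sigma)$ are independent. If their sub-Gaussian norms are bounded, (A) is the Hanson–Wright inequality [14, Theorem 1.1]. If their densities are bounded by $K_0$, every $j$-dimensional orthogonal projection has density at most $(C_0K_0)^j$ with an absolute $C_0$ [15, Theorem 1.1], which gives (B). Thus $K$ does not depend on $A$. For Gaussian inputs it is an absolute constant.

**Elimination of the scale.** For general $\lambda_k,\mu_k\ge0$ in (2), put
$$P(t)=\sum\alpha_k(\lambda_k+t\mu_k)^{q-1}c_k^2,\qquad Q(t)=\sum\alpha_k(\lambda_k+t\mu_k)^q,$$
$$f_q(t)=\begin{cases}\log P(t)+\frac{1-q}q\log Q(t)&\text{if }q\ne0,\\[2pt] \log P(t)+\sum\alpha_k\log(\lambda_k+t\mu_k)\big/\sum\alpha_k&\text{if }q=0.\end{cases}$$
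The $(r,s)$-merit functions have $\alpha_k=\lambda_k^r\mu_k^s$ and $q=-r-s$, where $r,s\ge0$. GML is the case $(0,0)$, and GCV is the case $(0,1)$.

On the ray $v_k=\zeta(\lambda_k+t\mu_k)$, the function $f$ is smallest at $\zeta=P(t)/Q(t)$. Up to a constant depending only on $q$ and the weights, the minimum is $q^{-1}\exp(qf_q(t))$, or $f_0(t)\sum\alpha_k$ if $q=0$. Both expressions increase with $f_q(t)$. Hence
$$f_q(t)\le f_q(t^*)\ \Longrightarrow\ f(c,\theta)\le f(c,\theta^*)\ \text{ for some }\theta\text{ with variance quotient }t. \tag{3}$$
(If $c=0$, any sufficiently small $\zeta$ will do.)

## 3. The basic estimate.

We measure the error of $\theta$ through the variance ratios, using normalized weights:
$$z_k=z_k(\theta)=\frac{v_k(\theta)}{v_k^*}=\sum_\nu\theta_\nu\ell_{k\nu},\qquad \ell_{k\nu}=\frac{\lambda_{k\nu}}{v_k^*},\qquad\omega_k=\frac{\alpha_k(v_k^*)^q}{\max_j\alpha_j(v_j^*)^q}\le1 .$$
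Write $\omega(T)=\sum_{k\in T}\omega_k$, and define
$$H(\theta)=\sum\omega_kh(z_k),\qquad h(z)=\begin{cases}\log(1+(z-1)^2)&\text{if }q\ge0,\\ \min((z-1)^2,1)&\text{if }q<0.\end{cases}$$
In both cases $h(z)\ge\frac12\min((z-1)^2,1)$. Differentiation with respect to $v_k$ shows that
$$L(\theta):=\frac{f(c,\theta)-f(c,\theta^*)}{\max_j\alpha_j(v_j^*)^q}=\sum\omega_kg(z_k,X_k),\qquad g(z,X)=(1-q)\int_1^z\zeta^{q-2}(\zeta-X)\,d\zeta .$$
Such integral representations are familiar for scoring functions; see Ehm et al. [4]. For $q<0$ we put $a=1/(2|q|)$.

**THEOREM 3.1.** *Let $q<1$. Assume* (A)*, and also* (B) *if $q\le0$. Suppose that one of the three cases in*
$$\pi(M)=\begin{cases}e^{-M/C}&\text{if }0\le q<1,\\ M^{-a}&\text{if }q<0,\ d=2,\\ M^{1-a}&\text{if }-\frac12<q<0,\ d\ge3\end{cases}$$
*applies. There is a number $\rho>0$, depending only on $q$, such that for every $M\ge1$, with probability at least $1-C\pi(M)$,*
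$$L(\theta)\ge\rho\,(H(\theta)-M)\qquad\text{for all admissible }\theta. \tag{4}$$
*In particular, every $\theta$ with $f(c,\theta)\le f(c,\theta^*)$ then satisfies $H(\theta)\le M$.*

*If* (4) *is required only where $\min_kz_k\ge\frac12$, then* (A) *suffices, and one may take $\pi(M)=e^{-M/C}$ for all $q<1$ and all $d$.*

Note that $H$ is a sum over all components, not an average, and that no factor depending on $m$ occurs. The proof uses the standard devices of peeling and bracketing (van de Geer [6]). Independence of the spectrum comes from Step 1, and the three rates from Step 3.

*Proof.* The function $g(z,1)$ decreases up to $z=1$ and increases afterwards. It is comparable to $(z-1)^2$ on $[\frac12,2]$, and for $q\ge0$, $z\ge1$ it is at least $(1-q)(\log z-1+1/z)$. So we may choose $\rho$ such that $g(\max(z,b),1)\ge2\rho h(z)$ whenever $0<b\le\frac12$.

Put $\varphi(z)=\max(z,b)^{q-1}-1$ and $W(\beta)=\sum\omega_k\beta_k(X_k-1)$. Since $g(z,X)=g(z,1)+(z^{q-1}-1)(X-1)$, we have
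$$L(\theta)\ge2\rho H(\theta)+W(\varphi(z))-D(\theta),\qquad D(\theta)=(1-q)\int_0^b\zeta^{q-2}\sum_{k:\,z_k<\zeta}\omega_k(\zeta-X_k)\,d\zeta, \tag{5}$$
where $\varphi$ acts componentwise. Let $\mathcal K$ be the set of admissible $\theta$ with $H(\theta)\le2M$, and put $\varepsilon=\rho/2$. We show that, for a suitable constant $b$, both $|W(\varphi(z))|$ and $D$ are at most $\varepsilon M$ on $\mathcal K$, except with probability $C\pi(M)$.

*Step 1. There is a nonrandom index set $E$ with*
$$\omega(E)\le CM,\qquad|z_k(\theta)-1|\le\tfrac12\quad\text{for all }\theta\in\mathcal K,\ k\notin E. \tag{6}$$
For $\theta\in\mathcal K$, the set $E(\theta)=\{k:|z_k(\theta)-1|>\frac14\}$ has weight at most $64M$. Let $\bar\theta_\nu=\sup_{\mathcal K}\theta_\nu$.

If $\bar\theta_\nu<\infty$, choose $\theta^\nu\in\mathcal K$ whose $\nu$th component is at least $\bar\theta_\nu/2$. Then $\bar\theta_\nu\ell_{k\nu}\le\frac52$ outside $E(\theta^\nu)$. If $\bar\theta_\nu=\infty$, choose $\theta^\nu\in\mathcal K$ with $\nu$th component so large that $\ell_{k\nu}=0$ outside $E(\theta^\nu)$.

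Divide each finite interval $[0,\bar\theta_\nu]$ into $10d$ equal parts. This splits $\mathcal K$ into at most $(10d)^d$ cells. If $k$ lies in no $E(\theta^\nu)$, then $z_k$ varies by at most $\frac14$ on each cell. Hence (6) holds for the union of the $E(\theta^\nu)$ and of one set $E(\theta)$ from each nonempty cell.

*Step 2. The term $W$, for any fixed $b$.* Here the constants may also depend on $b$. Call a nonrandom vector $\beta$ *tame* if $\|\beta\|_\infty\le C$ and $\sum\omega_k\beta_k^2\le CM$. By (A), a tame vector satisfies $|W(\beta)|\le\delta M$ except with probability $2e^{-\delta^2M/C}$, for $0<\delta\le1$. Since $|X-1|\le(X-1)+2$, we also have
$$|\beta-\beta'|\le\beta''\text{ componentwise}\ \Longrightarrow\ |W(\beta)|\le|W(\beta')|+|W(\beta'')|+2\sum\omega_k\beta_k''. \tag{7}$$

First consider the indices in $E$. The function $\Phi(z)=(1-q)\int_0^z\max(\zeta,b)^{q-2}d\zeta$ is bounded and concave, and $0\le-\varphi'\le\Phi'$. For each $\nu$, cut $[0,\infty]$ into at most $C/\delta$ intervals, on each of which $\theta_\nu\mapsto\sum_E\omega_k\Phi(\theta_\nu\ell_{k\nu})$ increases by at most $\delta M$. (We put $\infty\cdot0=0$.) In a resulting box $\theta^-\le\theta\le\theta^+$, changing one coordinate at a time gives
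$$|\varphi(z_k(\theta))-\varphi(z_k(\theta^-))|\le\sum_\nu\big(\Phi(\theta_\nu^+\ell_{k\nu})-\Phi(\theta_\nu^-\ell_{k\nu})\big)=:\beta''_k .$$
Restricted to $E$, the vectors $\beta'=\varphi(z(\theta^-))$ and $\beta''$ are tame, and $\sum_E\omega_k\beta_k''\le d\delta M$.

Now consider the vectors $\eta=(z_k(\theta)-1)_{k\notin E}$ for $\theta\in\mathcal K$. They span a space of dimension $d'\le d$ and satisfy $\|\eta\|_\infty\le\frac12$ and $\sum\omega_k\eta_k^2\le4M$. In the closure of this set choose $\eta^1,\dots,\eta^{d'}$ spanning the largest volume. By Cramer's rule, every $\eta$ is a combination of the $\eta^j$ with coefficients in $[-1,1]$. Thus $|W(\eta)|\le\sum_j|W(\eta^j)|$ and $|\eta|\le F:=\sum_j|\eta^j|$, where $F$ and the $\eta^j$ are tame.

Write $\varphi(1+\eta_k)=(q-1)\eta_k+\chi(\eta_k)$, so that $|\chi'(\zeta)|\le C|\zeta|$ on $[-\frac12,\frac12]$. Cut the cube of coefficients into cells of side at most $\delta$, and pick a representative $\eta'$ in each occupied cell. Within that cell, $|\chi(\eta)-\chi(\eta')|\le C\delta F^2$. The vectors $\chi(\eta')$ and $C\delta F^2$ are tame, and the weighted sum of the latter is at most $C\delta M$.

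The number of tame vectors used is bounded in terms of $\delta,b,q,d$. If all of them satisfy $|W|\le\delta M$, then (7) gives $\sup_{\mathcal K}|W(\varphi(z))|\le C\delta M$, with $C$ independent of $\delta$. Choosing $\delta$ small, we obtain the bound $\varepsilon M$ except with probability $Ce^{-M/C}$.

*Step 3. The term $D$.* By (6), only indices in $E$ contribute. Hence
$$\sup_{\mathcal K}D\le(1-q)\sum_{k\in E}\omega_k\int_{\min(X_k,b)}^b\zeta^{q-1}d\zeta. \tag{8}$$
For $q>0$ this is at most $Cb^qM$, which is at most $\varepsilon M$ for small $b$.

For $q\le0$ we use (B). Expanding the product shows that, for nonnegative functions $F_k$,
$$\Big\langle\prod(1+F_k(\xi_k))\Big\rangle\le\exp\Big(K\sum\int_{\mathbb R}F_k\Big). \tag{9}$$
We have $\zeta^{\omega_k}-1\le\omega_k(\zeta-1)$ and $\int_{\xi^2<b}((b/\xi^2)^{1/4}-1)\,d\xi=2\sqrt b$. Therefore, for any index set $T$ and any $b>0$,
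$$\Big\langle\exp\Big(\tfrac14\sum_T\omega_k\log_+(b/X_k)\Big)\Big\rangle\le\exp\big(2K\sqrt b\,\omega(T)\big). \tag{10}$$
For $q=0$ and small $b$, Markov's inequality with (8) and (10) gives $\Pr(\sup_{\mathcal K}D>\varepsilon M)\le e^{-\varepsilon M/8}$.

For $-\frac12<q<0$ we truncate as in Fuk & Nagaev [5]. The right side of (8) is at most $\sum_E\omega_kG(\xi_k)$, where $G(\xi)=\frac{1-q}{|q|}|\xi|^{2q}$ for $\xi^2<b$ and $G(\xi)=0$ otherwise. Fix $1<a'<\min(a,2)$ and $0<\delta<\varepsilon(a'-1)/(2a)$. Then $G^{a'}$ is integrable, and we can choose $b$ so that $K\omega(E)\int G\le\varepsilon M/2$. By (B) and $a>1$,
$$\Pr\big(\omega_kG(\xi_k)>\delta M\text{ for some }k\in E\big)\le C\sum_E(\omega_k/M)^a\le CM^{1-a}.$$
Put $G_k=\min(\omega_kG(\xi_k),\delta M)$ and $\gamma=2a\log M/(\varepsilon M)$. From (9) and $e^\zeta-1\le\zeta+\zeta^{a'}e^\zeta$ for $\zeta\ge0$ we get
$$\log\Big\langle\exp\Big(\gamma\sum_EG_k\Big)\Big\rangle\le\frac{\gamma\varepsilon M}2+C\gamma^{a'}M^{1+2a\delta/\varepsilon}\le\frac{\gamma\varepsilon M}2+C .$$
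Thus $\Pr(\sum_EG_k>\varepsilon M)\le CM^{-a}$, and the total failure probability is at most $CM^{1-a}$.

Finally let $d=2$, with any $q<0$. The points $(\ell_{k1},\ell_{k2})$ lie on the line $\theta_1^*\ell_1+\theta_2^*\ell_2=1$. Order the indices along this line. Then each set $\{k:z_k<\zeta\}$ is an initial or a final segment.

For each end and each $j\in\mathbb Z$, let $T_j$ be the shortest segment at that end with weight in $(2^{j-1},2^j]$, if there is one. Let $\bar X_j$ be the weighted mean of the $X_k$ over $T_j$. Every segment at that end with weight in this range has mean at least $\bar X_j/2$. So the inner sum in (5) is at most $\zeta\sum2^j\,\mathbf 1(\bar X_j<2\zeta)$, summed over all $j$ and both ends. Integration gives
$$\sup_\theta D\le C\sum2^j\bar X_j^{\,q}\,\mathbf 1(\bar X_j<2b). \tag{11}$$

Take $b=e^{-8K}/4$. We claim that
$$\Pr(\bar X_j\le\zeta)\le C\sqrt\zeta\;2^{-2^{j-3}}\qquad\text{for }\zeta\le2b. \tag{12}$$
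If $\bar X_j\le\zeta$, the indices with $X_k\le2\zeta$ carry at least half the weight of $T_j$. By Markov's inequality and (B), this has probability at most $4K\sqrt{2\zeta}$, which proves (12) for $j\le2$. For $j\ge3$, Jensen's inequality and (10) with $1$ in place of $b$ give the bound $(e^{8K}\zeta)^{\omega(T_j)/4}$. Since $e^{8K}\zeta\le\frac12$ and $\omega(T_j)/4>2^{j-3}\ge1$, this also implies (12).

By (12), for any constant $C'$, the $j$th term of the sum in (11) exceeds $2^{-|j|/2}M/C'$ with probability at most
$$C\,(2^{j+|j|/2}/M)^a\,2^{-2^{j-3}}.$$
These numbers sum over $j\in\mathbb Z$ to at most $CM^{-a}$. For $C'$ large enough we conclude that $\Pr(\sup D>\varepsilon M)\le CM^{-a}$.

*Step 4. Peeling.* We have shown that, except with probability $C\pi(M)$, the inequality $L\ge2\rho H-\rho M$ holds wherever $H\le2M$. Apply this with $2^jM$ in place of $M$, for $j=0,1,\dots$. The failure probabilities sum to at most $C\pi(M)$. Where $2^jM<H\le2^{j+1}M$ we obtain $L\ge\rho H$, and (4) follows.

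For the last assertion take $b=\frac12$. Then $D$ vanishes on the parameters considered, and Step 3 is not needed. □

## 4. Accuracy of the computed parameter.

We return to the two-component model (2). Put
$$u_k=\frac{\lambda_k}{\lambda_k+t^*\mu_k},\qquad J_\omega=\min_{u}\sum\omega_k(u_k-u)^2,\qquad J=\min_u\sum(u_k-u)^2 .$$
Then $J_\omega\le J$, with equality for GML. For independent Gaussian $c_k$, the number $J/2$ is the Fisher information for $\log t^*$ when the scale is unknown. If $N$ of the quotients $\lambda_k/\mu_k$ are at least $3t^*$ and $N$ are at most $t^*/3$, pairing them shows that $J\ge N/8$, whatever the condition number.

**THEOREM 4.1.** *Let $q<1$ and $\alpha_k>0$ be arbitrary. Assume* (2) *and* (A)*, and also* (B) *if $q\le0$. For $0<\delta\le1$, the probability that some $t>0$ satisfies*
$$f_q(t)\le f_q(t^*)\quad\text{and}\quad|\log(t/t^*)|\ge\delta$$
*is at most*
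$$Ce^{-\delta^2J_\omega/C}\quad\text{if }q\ge0,\qquad\qquad Ce^{-\delta^2J_\omega/C}+CJ_\omega^{-1/(2|q|)}\quad\text{if }q<0 .$$

*Proof.* Measure $\theta_1$ and $\theta_2$ in units of $\sigma^2$ and $\tau^2$. Then $z_k=\theta_1(1-u_k)+\theta_2u_k$ and $t/t^*=\theta_1/\theta_2$. Put $\Delta=\max_\nu|\theta_\nu-1|$, and let $\bar z$ be the weighted mean of the $z_k$. It lies between $\theta_1$ and $\theta_2$, and $\sum\omega_k\ge J_\omega$. Hence
$$\sum\omega_k(z_k-1)^2=(\bar z-1)^2\sum\omega_k+(\theta_2-\theta_1)^2J_\omega\ge\tfrac12J_\omega\Delta^2 .$$
Since $|z_k-1|\le\Delta$ and $h$ is a concave function of $(z-1)^2$ vanishing at $z=1$, it follows that
$$H(\theta)\ge\tfrac12J_\omega\,h(1+\Delta). \tag{13}$$

If $t$ is as in the statement, (3) provides a $\theta$ with $L(\theta)\le0$ and $\Delta>\delta/3$. By (13), $H(\theta)\ge\delta^2J_\omega/36$. If moreover some $z_k<\frac12$, then $\Delta>\frac12$ and $H(\theta)\ge J_\omega/16$. Now apply the last part of Theorem 3.1 with $M=\delta^2J_\omega/37$, and the first part with $M=J_\omega/17$. If either number is below $1$, the assertion is trivial for large $C$. □

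Condition (B) cannot simply be omitted. If exactly one $\lambda_k$ vanishes and the corresponding $c_k$ is zero, then $f_q(t)\to-\infty$ as $t\to0$ for every $q\le0$, however large $J_\omega$ is.

**Unknown smoothness.** In [13] it is proposed to minimize over $p$ as well. The case $d=3$ of Theorem 3.1 justifies this for GML.

**COROLLARY 4.2.** *Assume* (1)*,* (A) *and* (B)*, with $p$ in a finite set $\mathcal P$ of positive integers. Suppose that there are $N$ disjoint triples $(i,j,k)$ with $\sigma_i\ge3\sigma_j$, $\lambda_j\ge10t^*$ and $\lambda_k\le t^*$. Then, except with probability $C|\mathcal P|e^{-N/C}$, every pair $(t,p')$ with $p'\in\mathcal P\setminus\{p\}$ has a larger GML value than $(t^*,p)$.*

*Proof.* Scale so that $\sigma=1$, and fix $p'\ne p$. Consider fitted variances $\theta_1+\theta_3\sigma_l^{2p'+2}$, and suppose that $z_i,z_j,z_k\in[\frac12,\frac32]$ for one of the triples. Index $k$ gives $\theta_1\le3$. Indices $l=i,j$ then give
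$$\tfrac14\le\theta_3\sigma_l^{2p'+2}\big/(\lambda_l/t^*)\le1.65 .$$
But these two quotients differ by the factor $(\sigma_i/\sigma_j)^{2|p'-p|}\ge9$, a contradiction. Thus $H\ge N/8$ for all such fits. Apply Theorem 3.1 to the three components $1,\sigma_l^{2p+2},\sigma_l^{2p'+2}$, eliminate the scale as in (3), and sum over $p'$. □

## 5. Sharpness of the rates.

In this section the $\xi_k$ are independent standard Gaussian variables, and constants may also depend on $r$ and $s$. We use the Bretagnolle–Huber inequality [18, Lemma 2.6]: the integral of the minimum of two probability densities is at least $\frac12e^{-\mathrm{KL}}$, where KL is their Kullback–Leibler divergence.

**THEOREM 5.1.** (i) *For any model* (2)*, any $0<\delta\le1$ and any estimator $\tilde t$, there are variances with quotient $t\in\{t^*,e^{2\delta}t^*\}$ under which*
$$\Pr(|\log(\tilde t/t)|\ge\delta)\ge\tfrac14e^{-C\delta^2J}.$$

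(ii) *Let $(r,s)\ne(0,0)$. For all large $N$ there is a model* (2) *with $N/C\le J_\omega\le J\le CN$ in which, with probability at least $N^{-1/(2\max(r,s))}/C$, no $t$ with $|\log(t/t^*)|\le1$ minimizes the $(r,s)$-merit function.*

(iii) *Let $q<0$ and $d\ge3$. For all large $N$ there is a model with unit weights in which, with probability at least $\min(1,N^{1-a})/C$,*
$$\inf_\theta L(\theta)<\inf\{L(\theta):H(\theta)<N/64\}.$$

*Proof.* (i) Let $\bar u$ be the mean of the $u_k$. In the units of Section 4, take $\theta=(e^{2\delta},1)/(e^{2\delta}(1-\bar u)+\bar u)$. Then $e^{-2}\le z_k\le e^2$ and $|z_k-1|\le C\delta|u_k-\bar u|$. Therefore $\mathrm{KL}=\frac12\sum(z_k-1-\log z_k)\le C\delta^2J$. No estimate is accurate for both quotients, so the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$.

(ii) By symmetry let $s\ge r$. Put $\kappa=r+s$, $\sigma=\tau=1$, $\lambda_k=u_k$ and $\mu_k=1-u_k$. Take $N$ indices with $u_k=\frac13$, another $N$ with $u_k=\frac23$, and one with $u_0=(BN)^{-1/s}$, where $B\ge1$. Then $J_\omega$ and $J$ are of order $N$.

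Suppose that $c_0^2\le u_0$ and that the mean of the other $c_k^2$ lies in $[\frac12,2]$. This has probability at least $\sqrt{u_0}/C$. For $|\log t|\le1$ we have $P\ge N/C$ and $Q\le CN$, so
$$\exp f_q(t)=P/Q^{1+1/\kappa}\ge N^{-1/\kappa}/C.$$
At $t=u_0$ we have $P\le CN+u_0^{-s}\le CBN$ and $Q\ge u_0^{-s}/C=BN/C$. Thus $\exp f_q(u_0)\le C(BN)^{-1/\kappa}$. The constants do not depend on $B$, so a large fixed $B$ proves the claim.

(iii) We may take $d=3$, since columns can be repeated. Put $\kappa=-q$, $\zeta=(BN)^{-1/\kappa}$ and $\Gamma=10/\zeta$. Let
$$v_k(\theta)=\theta_1+\theta_2\Gamma^k+\theta_3\Gamma^{-k}\quad(k=1,\dots,N),\qquad\theta^*=(1,0,0).$$
For fixed $B$ and large $N$, with probability at least $\min(1,N\sqrt\zeta)/C$ we have $\sum X_k\le2N$ and $X_j\le\zeta$ for some $j$. The parameter $(0,\zeta\Gamma^{-j}/2,\zeta\Gamma^j/2)$ has $z_j=\zeta$ and $z_k\ge1$ for $k\ne j$. Since
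$$g(z,X)=(z^{-\kappa-1}-1)X+\frac{1+\kappa}\kappa(1-z^{-\kappa}),$$
it satisfies $L\le(1+\kappa-B)N/\kappa$.

If $H(\theta)<N/64$, fewer than $N/4$ indices have $|z_k-1|>\frac14$. So some three consecutive ratios lie in $[\frac34,\frac54]$. For the middle index, $\theta_2\Gamma^k+\theta_3\Gamma^{-k}\le5/(2\Gamma)\le\frac14$, whence $\theta_1\ge\frac12$. Thus all $z_k\ge\frac12$, and $L(\theta)\ge-CN$ with $C$ independent of $B$. Again a large fixed $B$ proves the claim. □

By (i), the GML bound in Theorem 4.1 is optimal on every spectrum, up to its constants. Applied to the example in (ii), with unit weights and without the index $0$, part (i) also shows that the first rate in Theorem 3.1 has the best possible order. Part (ii) with $r=0$ shows that the second rate is exact. For GCV, the worst-case probability of a gross error is therefore of order $J_\omega^{-1/2}$.

By (iii), the third rate is exact too. For $d\ge3$ and $q\le-\frac12$, no bound tending to zero with $M$ exists, although $\theta^*$ still minimizes the expected merit function.

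## 6. The error of the regularized solution.

In the model (1), with $c=U^*y$, the regularized solution is
$$\hat x_t=\sum_{\sigma_k>0}\frac{\lambda_k}{\lambda_k+t}\,\frac{c_k}{\sigma_k}\,V_{:k},\qquad0\le t\le\infty .$$
By [13, Theorem 9.1], $\hat x_{t^*}$ is the best linear estimator, with
$$R:=\langle\|\hat x_{t^*}-x\|^2\rangle=\sum_{\sigma_k>0}R_k,\qquad R_k=\frac{\sigma^2u_k}{\sigma_k^2}=\frac{u_k(1-u_k)v_k^*}{\sigma_k^2}.$$
If $(w,\epsilon)$ is Gaussian, $\hat x_{t^*}$ is the conditional expectation of $x$ given $y$. Every estimator $\hat x$ then satisfies
$$\langle\|\hat x-x\|^2\rangle=R+\langle\|\hat x-\hat x_{t^*}\|^2\rangle. \tag{14}$$

Let $\hat t\in[0,\infty]$ be a measurable global minimizer of the GML function. It exists almost surely under (B). Indeed, $f_0$ extends continuously to $\infty$, and at $0$ it is either continuous or tends to $+\infty$. Theorem 4.1 alone does not control the mean square error of $\hat x_{\hat t}$, since rare failures are amplified by the arbitrarily large factors $\sigma_k^{-2}$.

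**THEOREM 6.1.** *Assume* (1) *with known $p$.*

(i) *Under* (A) *and* (B) *there is a constant $J_0$, depending only on $K$, such that $J\ge J_0$ implies*
$$\langle\|\hat x_{\hat t}-\hat x_{t^*}\|^2\rangle\le CR/J .$$

(ii) *Let $(w,\epsilon)$ be Gaussian. Suppose that $J\ge J_0$, or that three of $\lambda_1,\dots,\lambda_m$ are at least $t^*$ and three are at most $t^*$. Then, with an absolute constant $C$,*
$$\langle\|\hat x_{\hat t}-x\|^2\rangle\le\Big(1+\frac C{1+J}\Big)R. \tag{15}$$

*Proof.* Now $\omega_k=1$ and $g(z,X)=X/z-X+\log z$. For an index set $T$ put
$$Z_T=\sup_\theta\Big(-\sum_{k\notin T}g(z_k,X_k)\Big)\ge0 .$$
Theorem 3.1, applied to the components outside $T$, gives $\Pr(Z_T>M)\le Ce^{-M/C}$. Clearly
$$L(\theta)\le0\ \Longrightarrow\ \sum_{k\in T}g(z_k,X_k)\le Z_T. \tag{16}$$
Take $T=\{k\}$ and use $\zeta-\log\zeta\ge\zeta/2$ with $\zeta=X_k/z_k$. Whenever $L(\theta)\le0$, we find
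$$X_k/z_k\le Y_k:=2(Z_{\{k\}}+X_k+|\log X_k|),\qquad\log(1/z_k)\le2Y_k. \tag{17}$$
By (A) and (B), also $\Pr(Y_k>M)\le Ce^{-M/C}$.

Let $\theta$ be the minimizer corresponding to $\hat t$, in the units of Section 4. Its $k$th filter factor is $\theta_2u_k/z_k$, which differs from $u_k$ by $(\theta_2-\theta_1)u_k(1-u_k)/z_k$. Moreover $z_k\ge\max(\theta_1,\theta_2)u_k(1-u_k)$. Hence
$$\|\hat x_{\hat t}-\hat x_{t^*}\|^2=\sum R_k(\theta_2-\theta_1)^2\,\frac{u_k(1-u_k)}{z_k}\,\frac{X_k}{z_k}\le G\sum R_kY_k,\qquad G=\frac{(\theta_2-\theta_1)^2}{\max(\theta_1,\theta_2)}. \tag{18}$$
We have $G\le\max(\theta_1,\theta_2)$. Distinguishing whether this maximum is below $\frac12$ or not, we also get $G\le8\Delta^2$.

(i) By (13), $\Delta^2\le e^{2H/J}-1\le(2H/J)e^{2H/J}$. By Theorem 3.1, $\Pr(H>M)\le Ce^{-M/C}$ at the minimizer. So $\langle\Delta^4\rangle\le C/J^2$ once $J\ge J_0$. The Cauchy–Schwarz inequality in (18) proves (i).

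(ii) By (14), (i), (18) and Hölder's inequality, it suffices to prove $\langle\theta_\nu^{6/5}\rangle\le C$ for $\nu=1,2$ under the second hypothesis. Let $T$ consist of three indices with $u_k\ge\frac12$. For these, $z_k\ge\theta_2/2$, so (16) gives
$$(\theta_2/2)^{6/5}\le e^{2Z_T/5}\prod_{k\in T}e^{2X_k/5}.$$
The factors are independent, and $\langle e^{2X_k/5}\rangle=\sqrt5$. Lemma 6.2 below, applied to the components outside $T$, bounds the remaining expectation. The same argument with three indices satisfying $u_k\le\frac12$ handles $\theta_1$. □

The lemma sharpens the tail constant of Theorem 3.1 by integrating the derivative of a likelihood ratio, a classical device; cf. Ibragimov & Has'minskii [8].

**LEMMA 6.2.** *For GML in the model* (2)*, with independent standard Gaussian $\xi_k$, the variable $Z=\sup_\theta(-L(\theta))$ satisfies $\langle e^{2Z/5}\rangle\le C$.*

*Proof.* Elimination of the scale gives $e^{Z/2}=e^{Z_0/2}\sup_t\Lambda_t$, where
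$$Z_0=m(\bar X-1-\log\bar X),\qquad\Lambda_t=\prod z_k^{-1/2}\,\Big(\frac{\sum X_k/z_k}{\sum X_k}\Big)^{-m/2}.$$
Here $\bar X$ is the mean of the $X_k$, and $z$ belongs to any $\theta$ with variance quotient $t$. The two factors are independent, as they depend only on the length and on the direction of $\xi$, respectively. Chernoff's bound gives $\Pr(Z_0>2\gamma)\le2e^{-\gamma}$. So it is enough to show that
$$\Pr\big(\sup_t\Lambda_t>e^\gamma\big)\le C\gamma^2e^{-\gamma}\qquad\text{for }\gamma\ge1. \tag{19}$$

For $M\ge1$ let $\Theta_M=\{\theta:H(\theta)\le M,\ \min z_k\ge e^{-M}\}$. Apply Theorem 3.1, and apply (17) to the at most $CM$ indices of the set $E$ in (6). Except with probability $CMe^{-M/C}$, every $\theta$ with $L(\theta)\le0$ then lies in $\Theta_M$.

Fix $\theta\in\Theta_M$ and move along the segment $z_k(\zeta)=1+\zeta(z_k-1)$, $0\le\zeta\le1$. Its quotients cover the interval between $t^*$ and the quotient of $\theta$. With $\beta_k=(z_k-1)/z_k(\zeta)$,
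$$\frac{d\log\Lambda}{d\zeta}=\frac12\sum\beta_k(mD_k-1),\qquad D_k=\frac{X_k/z_k(\zeta)}{\sum_jX_j/z_j(\zeta)} .$$
Now $\Lambda$ is the density, relative to the uniform law on the sphere, of the direction of a centered Gaussian vector with variances $z_k(\zeta)$. Under this density, $(D_k)$ has the Dirichlet law with all parameters $\frac12$. The last sum therefore has mean zero and variance $\frac{2m}{m+2}\sum(\beta_k-\bar\beta)^2$, where $\bar\beta$ is the mean of the $\beta_k$. It follows that $\langle|d\Lambda/d\zeta|\rangle\le\|\beta\|_2$, and so
$$\Big\langle\sup_\zeta\Lambda\Big\rangle\le1+\int_0^1\|\beta\|_2\,d\zeta\le1+2\Big(\sum_{|z_k-1|\le1/2}(z_k-1)^2\Big)^{1/2}+\sum_{|z_k-1|>1/2}|\log z_k|\le CM^2 .$$
Indeed, the final sum has at most $CM$ terms, each at most $CM$.

The intervals of quotients on either side of $t^*$ are nested. By monotone convergence, the supremum of $\Lambda_t$ over all quotients from $\Theta_M$ has expectation at most $CM^2$. By (3), each $t$ with $\Lambda_t>1$ comes from a $\theta$ with $L(\theta)\le0$. The probability in (19) is therefore at most $CM^2e^{-\gamma}+CMe^{-M/C}$. Taking $M$ to be a large multiple of $\gamma$ proves (19). □

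The estimate (18) holds component by component. The relative bound for $\hat x_{\hat t}-\hat x_{t^*}$ is therefore valid in every weighted Euclidean norm that is diagonal in the singular vectors.

## 7. Limits of the error bound.

The last result shows that (15) singles out GML among the $(r,s)$-merit functions. It also shows that some count of singular values is necessary, and that the order $1/J$ is correct.

**THEOREM 7.1.** *Let $(w,\epsilon)$ in* (1) *be Gaussian, and fix $p>0$.*

(i) *Let $(r,s)\ne(0,0)$ and $N\ge3$, and let $\hat t$ minimize the $(r,s)$-merit function. Then $\langle\|\hat x_{\hat t}-x\|^2\rangle/R$ is unbounded over the problems that have $J\ge N/2$ and at least $N$ of the $\lambda_k$ on each side of $t^*$.*

(ii) *For no method $\hat x=\hat x(A,y)$ is this ratio bounded over all problems with at least one $\lambda_k$ on each side of $t^*$.*

(iii) *For every method there are problems with arbitrarily large $J$ on which the ratio is at least $1+1/(CJ)$.*

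*Proof.* (i) Let $\sigma=\tau=1$, and let $\lambda_k$ take each of the values $\eta$, $2\eta$, $\lambda_0$ exactly $N$ times. If $s>0$, fix a small $\eta$ and let $\lambda_0\to\infty$. If $s=0$, fix a large $\eta$ and let $\lambda_0\to0$. Then $J$ is close to $2N/3$. Since $\omega_k$ is proportional to $u_k^r(1-u_k)^s$, the weights of the third group tend to zero.

Let $m_1,m_2$ be the means of $c_k^2/(1+\eta)$ over the first two groups. Consider the event that $m_1\in[2,2.1]$, $m_2\in[3,3.1]$, and $X_k\in[1,2]$ throughout the third group. Its probability has a positive lower bound depending only on $N$.

On this event some $\theta$ with positive components fits both means exactly. Its filter factor in the first group is $m_2/m_1-1\in[0.42,0.55]$. Each $g(\cdot,X)$ decreases strictly up to $X$ and increases strictly afterwards. So this fit minimizes the contribution of the first two groups to $L$, and approximate minimizers have nearly the same two variances. Uniformly on the event, the third group contributes at least $-o(1)$ for every $\theta$, and at most $o(1)$ at the exact fit. For sufficiently extreme $\lambda_0$, every global minimizer therefore has its first filter factor in $[0.4,0.6]$.

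The ideal factor $\eta/(1+\eta)$ is near $0$ or $1$. Hence the last term of (14) is at least a constant, depending only on $N$, times $(1+\eta)\eta^{-1/(p+1)}$. On the other hand,
$$R\le3N\frac\eta{1+\eta}\,\eta^{-1/(p+1)}+o(1).$$
The ratio is thus at least a constant times $(1+\eta)^2/\eta$, which is unbounded in both cases.

(ii) Let $0<\eta<\frac12$, and let $A\in\mathbb R^{3\times2}$ have singular values $\eta^{-1/2}$ and $1$. Compare $(\sigma^2,\tau^2)=(1,\eta)$ with $(\eta,1)$. In both cases $\lambda_1\ge t^*\ge\lambda_3=0$ and $R\le2\eta$.

Put $v=1+\eta\lambda_1$. The variances of $c$ are $(v,1+\eta,1)$ and $(v',1+\eta,\eta)$, where $v\le v'\le v/\eta$. Both densities are therefore at least $1/(C\sqrt v)$ on the set where $c_1^2\le v$, $1\le c_2^2\le2$ and $c_3^2\le\eta$. This set has volume at least $\sqrt{v\eta}$. On it, the two ideal solutions differ by at least $(1-\eta)/(1+\eta)\ge\frac13$. So in one of the two cases the last term of (14) is at least $\sqrt\eta/C$, and the ratio is at least $\eta^{-1/2}/C$.

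(iii) Let $\lambda_k$ take the values $\frac12$ and $2$, each $N$ times. Take $\tau=1$ and $\sigma^2\in\{1,1+N^{-1/2}\}$. In both cases $J$ and $R$ are of order $N$. The divergence between the two laws is bounded, so the minimum of their densities has integral at least $1/C$. The squared distance between the two ideal solutions is at least $\|c\|^2/(CN)$. This exceeds a positive constant outside an event whose probability tends to zero. In one of the two cases, the last term of (14) is therefore at least $1/C$, which is of order $R/J$. □

We have not decided whether (15) holds with two singular values on each side of the cutoff, and we have not optimized the constants. All results assume that the true variances belong to the model. The question in [13] about robustness under misspecified smoothness is not settled here.
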